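# Autoregression Depth without Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the autoregression depth of Paindaveine and Van Bever for AR($p$) processes with arbitrary characteristic roots. The innovations are i.i.d., with a density, a unique median at zero and a finite logarithmic moment. We show that the sample depth is uniformly strongly consistent for its conditional version if and only if no ratio of two distinct explosive roots is a root of unity. Under this condition, the deepest parameter value is strongly consistent. Without it, this estimator can be inconsistent, even for Gaussian innovations. For innovations with bounded density and finite variance, the depth converges at the exact rate $n^{-1/2}$, both uniformly over all non-explosive parameters and at Lebesgue-almost every explosive one. If the density is also bounded away from zero near the origin, the deepest parameter value attains the least-squares rates uniformly over all non-explosive parameters, unit roots included.

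*AMS 2000 subject classifications:* Primary 62M10; secondary 62G20, 62G35

*Keywords and phrases:* Explosive autoregressions, Regression depth, Strong consistency, Uniform martingale laws, Unit roots

## 1. Introduction

Depth functions rank the values of a parameter by how well they agree with the data. The idea goes back to Tukey [23] for location, was carried over to regression in [19], and was given a general form in [13]. For a time series $Z_{1-p},\ldots,Z_n$, with $X_t:=(Z_t,\ldots,Z_{t-p+1})'$, it leads to the *autoregression depth* of Paindaveine and Van Bever [15],
$$ARD_p(\phi,P_n):=\inf_{u\in\mathcal S^{p-1}}\frac1n\sum_{t=1}^n\mathbb I\big[(Z_t-\phi'X_{t-1})\,u'X_{t-1}\ge0\big].$$
Its maximizers are robust estimators of the autoregression parameter. The main result of [15] is that this depth is uniformly strongly consistent for stationary ergodic processes. Strong consistency of the maximizers is then deduced for causal autoregressions. The proof uses the ergodic Glivenko–Cantelli theorem of [1] and gives no rate. The finer asymptotic behaviour for $p\ge2$ is left open there.

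For independent observations, rates and limit laws for the deepest regression fit are given in [2] and [25]. For autoregressions, the stationary case $p=1$ is treated in [3], and depth methods for non-stationary first-order models are developed in [10, 11]. We know of no corresponding result for non-stationary models of general order. By contrast, Lai and Wei [12] proved, under a moment condition of order larger than two, that least squares is strongly consistent whatever the roots. Its rates at unit roots are given in [5].

Two features make depth harder to handle than least squares. The direction $u$ is chosen after the whole trajectory has been seen, and finite Vapnik–Chervonenkis dimension does not imply a uniform law of large numbers for martingales [17]. We show that this obstruction does arise in autoregressions, and we determine exactly when. Call a parameter *resonant* if the ratio of two distinct explosive roots is a root of unity. For i.i.d. innovations with a density, a unique median at zero and a logarithmic moment, we prove the following.

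- The sample depth is uniformly strongly consistent, for the conditional depth defined in Section 2, if and only if the true parameter is non-resonant. The deepest parameter value is then strongly consistent.
- With a bounded density and finite variance, the depth converges at rate $n^{-1/2}$, uniformly over non-explosive parameters and at almost every explosive one. If the density is also bounded away from zero near the origin, the estimator has the least-squares rates uniformly over non-explosive parameters.
- In some resonant Gaussian models, such as $Z_t=\rho Z_{t-4}+\varepsilon_t$ with $\rho>2$, the estimator is inconsistent although least squares is consistent.

Several ingredients are borrowed. The forward representation of the explosive component is classical; see [12]. That cancelling explosive trends exposes future innovations was observed in [14, 16], for least squares in *vector* autoregressions with a common explosive root. Non-resonance is the usual non-degeneracy condition for linear recurrences [6]. We also use chaining for martingales as in [24], and anti-concentration as a substitute for independence or mixing as in [8, 21].

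Section 2 defines the conditional depth and proves its Fisher-consistency. Section 3 contains the consistency theorems, and Section 4 the rates. Section 5 examines the seasonal case, and Section 6 lists what remains open.

## 2. Conditional autoregression depth

Let $X_0\in\mathbb R^p$ be fixed and let
$$Z_t=\phi_0'X_{t-1}+\varepsilon_t,\qquad t\ge1,\tag{2.1}$$
where $\phi_0\in\mathbb R^p$ is arbitrary. Almost sure statements extend, by conditioning, to a random $X_0$ independent of the innovations. The following assumption is in force throughout.

**(A)** The $\varepsilon_t$ are i.i.d. with density $f$, their distribution function $F$ equals $1/2$ at zero only, and $\mathrm E\log(1+|\varepsilon_1|)<\infty$.

The logarithmic moment is already necessary for a causal model with $\phi_0\ne0$ to have a stationary solution [4]. We write $H:=F-1/2$, $\mathcal F_t:=\sigma(\varepsilon_1,\ldots,\varepsilon_t)$ and $\delta:=\phi-\phi_0$, and we take $n\ge p$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

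The *roots* are the zeros of $z^p-\phi_{01}z^{p-1}-\cdots-\phi_{0p}$. A root $\lambda$ is *explosive* if $|\lambda|>1$, and $\phi_0$ is *non-explosive* if it has no such root. Thus $\phi_0$ is *resonant* if $\lambda^q=\mu^q$ for two distinct explosive roots $\lambda,\mu$ and some integer $q\ge1$.

In general, there is no stationary law at which to evaluate depth, so we condition on the past. When $u'X_{t-1}\neq0$, the $t$th indicator in $ARD_p(\phi,P_n)$ has conditional expectation $\frac12-\mathrm{Sign}(u'X_{t-1})H(\delta'X_{t-1})$. This is smallest for $u$ pointing in the direction of $\delta$. We therefore define the *conditional depth*
$$D_n(\phi):=\frac12-\frac1n\sum_{t=1}^n|H(\delta'X_{t-1})|.$$
Clearly $D_n(\phi_0)=1/2$. This maximum is well separated for every $\phi_0$.

**Theorem 2.1.** *Let $\underline H(x):=\min\{H(x),-H(-x)\}$, which is positive for $x>0$. There is $\eta>0$ such that, almost surely, for all large $n$ and all $\phi\in\mathbb R^p$,*
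$$D_n(\phi)\le\frac12-\frac{\underline H(\eta\|\phi-\phi_0\|)}{2(p+1)}.$$

We will use the following consequence of the ergodic theorem and of Ranga Rao's theorem on uniform convergence [18].

**Lemma 2.1.** *For a stationary ergodic sequence of random vectors with a density, the empirical distributions almost surely converge to the marginal law, both weakly and uniformly over convex Borel sets.*

*Proof of Theorem 2.1.* Put $\boldsymbol\varepsilon_t:=(\varepsilon_t,\ldots,\varepsilon_{t-p+1})'$. For $t\ge p$ we have $\boldsymbol\varepsilon_t=X_t-\sum_j\phi_{0j}X_{t-j}$, so that
$$|\delta'\boldsymbol\varepsilon_t|\le(1+\|\phi_0\|_1)\max_{0\le j\le p}|\delta'X_{t-j}|.$$
By Lemma 2.1, there is $\eta_0>0$ such that, almost surely for large $n$ and for every unit $u$, at least $n/2$ times $t\in[p,n-1]$ satisfy $|u'\boldsymbol\varepsilon_t|>\eta_0$. Hence at least $n/(2p+2)$ times $t\in[0,n-1]$ satisfy $|\delta'X_t|\ge\eta_0\|\delta\|/(1+\|\phi_0\|_1)$. □

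For a causal stationary process, the population depth of [15] equals $\frac12-\mathrm E|H(\delta'X_0)|$. The sets $\{x:|H(\delta'x)|\le y\}$ are convex, so Lemma 2.1 shows that $D_n$ converges uniformly to this population depth. The next section therefore contains the consistency results of [15] for causal autoregressions satisfying (A).

## 3. Sample autoregression depth

Put
$$\Lambda_n:=\sup_{\phi\in\mathbb R^p}|ARD_p(\phi,P_n)-D_n(\phi)|.$$

**Theorem 3.1.** *Assume (A).*

*(i) If $\phi_0$ is non-resonant, then $\Lambda_n\to0$ almost surely.*

*(ii) If $\phi_0$ is resonant, then $\limsup_nARD_p(\phi_0,P_n)<1/2$ almost surely, so that $\liminf_n\Lambda_n>0$ almost surely.*

The proof rests on four lemmas. The first reduces the problem to a single family of martingales. Let $I(e,x):=\mathbb I[0<e<x\text{ or }x<e<0]$ and $\psi(e,x):=I(e,x)-|H(x)|$. Then $\mathrm E\psi(\varepsilon_1,x)=0$ and
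$$\mathrm E\{I(\varepsilon_1,x)-I(\varepsilon_1,y)\}^2=|H(x)-H(y)|.\tag{3.1}$$
Set $\Delta_n:=\sup_{\delta\in\mathbb R^p}|n^{-1}\sum_{t=1}^n\psi(\varepsilon_t,\delta'X_{t-1})|$.

**Lemma 3.1.** *Almost surely, $\Lambda_n\le2\Delta_n+5p/n$.*

*Proof.* The determinant of any $p+1$ of the vectors $(Z_t,\ldots,Z_{t-p})'$, $p<t\le n$, is a polynomial in $(Z_1,\ldots,Z_n)$. It is not the zero polynomial, since at $Z_t=\sum_{j=1}^{p+1}j^t$ it is a product of two generalized Vandermonde determinants with distinct positive nodes. As $(Z_1,\ldots,Z_n)$ has a density, all these determinants are almost surely non-zero. Consequently, for all $\phi$ and all unit $u$, each of $Z_t-\phi'X_{t-1}$ and $u'X_{t-1}$ vanishes at most $2p$ times.

Taking $\delta=ru$ in $\Delta_n$ and letting $r\to\infty$ then gives
$$\Big|\frac1n\sum_t\mathbb I[\varepsilon_tu'X_{t-1}>0]-\frac12\Big|\le\Delta_n+\frac pn .$$
Moreover,
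$$\mathbb I[(\varepsilon_t-\delta'X_{t-1})u'X_{t-1}\ge0]\ \ge\ \mathbb I[\varepsilon_tu'X_{t-1}>0]-I(\varepsilon_t,\delta'X_{t-1}).$$
For $u=\delta/\|\delta\|$ (any $u$ if $\delta=0$), equality holds except at the at most $4p$ times when a factor on the left vanishes. Averaging over $t$ gives the result. □

We now separate the explosive part of the process. Write $X_t=AX_{t-1}+e_1\varepsilon_t$, with $A$ the companion matrix. Choose a real invertible $Q$ with $QAQ^{-1}=\mathrm{diag}(A_-,A_+)$, where the $d\times d$ block $A_+$ carries the explosive roots and the $k\times k$ block $A_-$ the others. If $d=0$, take $Q=I$. Terms attached to an empty block are omitted. Split $Qe_1$ as $(b_-,b_+)$ and $QX_t$ as $(S_t,U_t)$, and define the coordinates $(a,c)$ of $\delta$ by
$$\delta'X_t=a'S_t+c'U_t .$$
Since $e_1$ is a cyclic vector of $A$, the vectors $b_\pm$ are cyclic for $A_\pm$.

By (A) and the Borel–Cantelli lemma, $\varepsilon_t=O(e^{\gamma t})$ almost surely for each $\gamma>0$. Hence
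$$U_t=A_+^tW-Y_t,\qquad W:=U_0+\sum_{j\ge1}A_+^{-j}b_+\varepsilon_j,\qquad Y_t:=\sum_{j\ge1}A_+^{-j}b_+\varepsilon_{t+j},$$
and $\|S_t\|+\|Y_t\|=O(e^{\gamma t})$ for each $\gamma>0$. The first $d$ terms of the series show that $W$ has a density. In particular, $W$ is almost surely cyclic for $A_+$.

Let $\rho_*$ be the smallest modulus of an explosive root, and put
$$N_n(R):=\sup_{\|c\|=1}\#\{0\le t<n:|c'A_+^tW|<R\},$$
with $N_n:=0$ if $d=0$. Non-resonance is used only through the next lemma.

**Lemma 3.2.** *If $\phi_0$ is non-resonant and $d\geq1$, then almost surely $\limsup_nN_n(e^{\gamma n})/n\le\gamma/\log\rho_*$ for all $\gamma>0$.*

*Proof.* The matrix $A_+$ has one Jordan block per eigenvalue. Its eigenvalues are non-zero and have distinct $q$th powers, so the same holds for $A_+^q$, for each $q\ge1$. The algebra generated by $A_+^q$ thus has dimension $d$ and coincides with the one generated by $A_+$. Hence $W$ is cyclic for $A_+^q$, and $(A_+^{j+iq}W)_{0\le i<d}$ is a basis for all $j\geq0$ and $q\geq1$.

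Fix $\epsilon>0$ and $\rho\in(1,\rho_*)$. By Szemerédi's theorem [22], there is $\ell$ such that every subset of $\{0,\ldots,\ell-1\}$ with more than $\epsilon\ell$ elements contains a $d$-term arithmetic progression. There are finitely many such progressions. So there is $\kappa=\kappa(W)>0$ such that, for every $y\in\mathbb R^d$, at most $\epsilon\ell$ indices $j<\ell$ satisfy $|y'A_+^jW|<\kappa\|y\|$.

Apply this to $y=(A_+')^tc$, whose norm is at least a constant times $\rho^t$ for unit $c$. Cutting $[0,n)$ into blocks of length $\ell$ gives $N_n(e^{\gamma n})\le\gamma n/\log\rho+\epsilon n+O(1)$. Now let $\epsilon\to0$ and $\rho\to\rho_*$. □

To normalize the non-explosive part, let
$$\Gamma_n:=\sum_{i=0}^{n-1}A_-^ib_-b_-'(A_-')^i,\qquad V_t:=\Gamma_n^{-1/2}\sum_{i=0}^{t-1}A_-^ib_-(\varepsilon_{t-i}-m)\quad(0\le t<n).$$
The centering constant $m$ is zero unless stated otherwise. Note that $\Gamma_n\ge\Gamma_k>0$.

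**Lemma 3.3.** *There are $\kappa,\beta>0$, depending only on $p$, such that for every unit $v\in\mathbb R^k$ the numbers $y_i:=v'\Gamma_n^{-1/2}A_-^ib_-$ satisfy*
$$\sigma_j:=\Big(\sum_{i<j}y_i^2\Big)^{1/2}\ge\kappa(j/n)^\beta,\qquad k\le j\le n.$$

*Proof.* The eigenvalues of $A_-^q$ lie in the closed unit disc. By the Cayley–Hamilton theorem, $y_{i+kq}$ is a linear combination of $y_i,y_{i+q},\ldots,y_{i+(k-1)q}$. The coefficients do not depend on $i$, and their absolute values sum to at most $2^k$. The Euclidean norm of $(y_i)$ on a block of length $q$ is thus at most $2^k$ times the largest of its norms on the $k$ preceding blocks.

It follows that $\sigma_{2kq}\le C\sigma_{kq}$ for all $q\geq1$, with $C=C(p)$. Starting from $q=\lfloor j/k\rfloor$, for which $j/2\le kq\le j$, and iterating, we get $1=\sigma_n\le C^{\lceil\log_2(2n/j)\rceil}\sigma_j$. □

With $v:=\Gamma_n^{1/2}a$, we have
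$$\delta'X_{t-1}=g(t)+v'V_{t-1}-c'Y_{t-1},\qquad g(t):=g_a(t)+c'A_+^{t-1}W,\tag{3.2}$$
where $g_a(t):=a'\big(A_-^{t-1}S_0+m\sum_{i<t-1}A_-^ib_-\big)$. The sequence $g$ depends on the future through $W$. However, it always belongs to a *deterministic* linear space $\mathcal G\subset\mathbb R^n$ of dimension at most $k+d=p$, because the sequences $t\mapsto c'A_+^{t-1}w$ all solve one linear recurrence of order $d$. This allows a discretization by predictable sequences.

For $\theta=(g,v)\in\Theta:=\mathcal G\times\mathbb R^k$, put $x_t(\theta):=g(t)+v'V_{t-1}$. Let $\theta_\delta$ be the pair in (3.2); it is linear in $\delta$. Finally, set
$$\omega(R):=\sup_xP[|\varepsilon_1-x|\le1/R]+P[|\varepsilon_1|\ge R],$$
which decreases to zero as $R\to\infty$.

**Lemma 3.4.** *For each integer $R\ge16$, there are a deterministic set $\Theta_R\subset\Theta$ with at most $R^{C}$ elements, $C=C(p)$, a map $\pi_R:\Theta\to\Theta_R$, and sets $J_R(\theta)\subset\{1,\ldots,n\}$ with at most $n/R$ elements, having the following property. For $\theta=(g,v)$ and $\pi_R\theta=\theta^*=(g^*,v^*)$, call $t$ exceptional if one of the following holds:*

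- *(E1) $\|V_{t-1}\|>R$;*
- *(E2) $t\in J_R(\theta)$;*
- *(E3) $\|v^*\|=R^2$ and $|x_t(\theta^*)|\le2R$.*

*If $t$ is not exceptional and $|z-x_t(\theta)|\le R^{-6}\max\{1,\|v\|,|g(t)|\}$, then*
$$|H(z)-H(x_t(\theta^*))|\le\omega(R).$$
*If in addition $\|v\|\ge R^2$, then $|z|\ge R$.*

*Proof.* Let $s:=\max\{1,\|v\|\}$ and $(g_0,v_0):=\theta/s$. Let $\tau$ denote truncation to $[-4R,4R]$. The class $\{\tau\circ g:g\in\mathcal G\}$ is VC-subgraph, with index bounded in terms of $p$. By [26, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7], it has an $R^{-6}$-net of size at most $R^C$ in $L^1$ of the uniform measure on $\{1,\ldots,n\}$. Choose $\tau\circ g_1$ in this net within $R^{-6}$ of $\tau\circ g_0$, and set
$$J_R(\theta):=\{t:|\tau(g_0(t))-\tau(g_1(t))|>R^{-5}\}.$$
Markov's inequality gives $|J_R(\theta)|\le n/R$.

Choose $v_1$ within $R^{-6}$ of $v_0$ in a fixed net of the unit ball of size at most $R^C$, with $\|v_1\|=1$ if $\|v_0\|=1$. Let $s_1\geq1$ be $\min\{s,R^2\}$ rounded down to a multiple of $R^{-3}$. Define $\pi_R\theta:=s_1(g_1,v_1)$.

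Let $t$ be non-exceptional, and write $z=sy$ and $x_t(\theta^*)=s_1y_1$. We distinguish three cases.

(a) If $|g_0(t)|\ge3R$, then $y$ and $y_1$ both have the sign of $g_0(t)$ and modulus at least $R$. The same is true of $z$ and $x_t(\theta^*)$.

In the two remaining cases $|g_0(t)|<3R$, so that $|y-y_1|\le5R^{-5}$ and $|y_1|\le5R$.

(b) If $s<R^2$, then $|z-x_t(\theta^*)|\le5R^{-3}+5R^{-2}\le1/R$.

(c) If $s\ge R^2$, then $\|v^*\|=s_1=R^2$. Since (E3) fails, $|y_1|>2/R$. Hence $z$ and $x_t(\theta^*)$ have the same sign and modulus at least $R$.

In each case the conclusions follow. □

Let $E_R(\theta)$ be the number of exceptional times, and $T_R(\theta^*)$ the number of times satisfying (E3). Put
$$M(\theta):=\sum_t\psi(\varepsilon_t,x_t(\theta)),\qquad L_R(\theta):=\#\{t:|H(\varepsilon_t)-H(x_t(\theta))|\le\omega(R)\}.$$
For deterministic $\theta$, $M(\theta)$ is a sum of martingale differences. Also, each event counted by $L_R(\theta)$ has conditional probability at most $2\omega(R)$ given $\mathcal F_{t-1}$, since $H(\varepsilon_t)$ is uniformly distributed.

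*Proof of Theorem 3.1(i).* We first dispose of the term $c'Y_{t-1}$ in (3.2). Assume that
$$d=0,\quad\text{or}\quad R\ge n^{p+1},\ \ R\ge\max_{t<n}\|Y_t\|\ \text{ and $n$ is large}.\tag{3.3}$$
If $d\geq1$, then for all but $N_n(R^8)$ times,
$$|c'Y_{t-1}|\le R\|c\|\le R^{-7}|c'A_+^{t-1}W|\le R^{-7}(|g(t)|+|g_a(t)|).$$
Moreover $|g_a(t)|\le Cn^p\|v\|$. So under (3.3), for every $\delta$ and all but $N_n(R^8)$ times,
$$|\delta'X_{t-1}-x_t(\theta_\delta)|\le R^{-6}\max\{\|v\|,|g(t)|\}.\tag{3.4}$$
If $I(e,z)\ne I(e,x)$, then $e$ lies between $z$ and $x$, whence $|H(e)-H(x)|\le|H(z)-H(x)|$. Lemma 3.4 therefore gives, with $\theta^*=\pi_R\theta_\delta$,
$$\Big|\sum_t\psi(\varepsilon_t,\delta'X_{t-1})-M(\theta^*)\Big|\le n\omega(R)+L_R(\theta^*)+2E_R(\theta_\delta)+2N_n(R^8).\tag{3.5}$$

Now let $R=R_n\ge n^{2\beta+p+1}$ be deterministic integers that almost surely exceed $\max_{t<n}(\|V_t\|+\|Y_t\|)$ for large $n$. Then (3.3) eventually holds and (E1), (E2) do not occur, so $E_R(\theta_\delta)=T_R(\theta^*)$.

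Fix $\theta^*\in\Theta_R$ with $\|v^*\|=R^2$, and $t>k$. By Lemma 3.3, one of $\varepsilon_{t-1},\ldots,\varepsilon_{t-k}$ enters $x_t(\theta^*)/R^2$ with a coefficient of modulus at least $\kappa n^{-\beta}$. For large $n$, it follows that
$$P[\text{(E3) holds at }t\mid\mathcal F_{t-1-k}]\le\sup_xP[|\varepsilon_1-x|\le Cn^\beta/R]\le\omega(\sqrt R).$$
Apply the Azuma–Hoeffding inequality to $M(\theta^*)$, to $L_R(\theta^*)$, and to the part of $T_R(\theta^*)$ in each residue class modulo $k$. A union bound shows that, with probability at least $1-n^{-2}$,
$$\max_{\theta^*\in\Theta_R}\{|M(\theta^*)|+L_R(\theta^*)+T_R(\theta^*)\}\le C\{n\omega(\sqrt R)+\sqrt{n\log R}\}.$$
This bound is simultaneous over $\Theta_R$, so it applies to the random point $\pi_R\theta_\delta$. By (3.5) and the Borel–Cantelli lemma, almost surely for large $n$,
$$\Delta_n\le C\Big\{\frac{N_n(R_n^8)}n+\omega(\sqrt{R_n})+\sqrt{\frac{\log R_n}n}\Big\},\tag{3.6}$$
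with $C$ not depending on the sequence $(R_n)$.

For any $\gamma>0$ we may take $R_n=\lceil e^{\gamma n}\rceil$ for large $n$. Lemma 3.2 then yields $\limsup_n\Delta_n\le C(\gamma+\sqrt\gamma)$. Let $\gamma\to0$ and apply Lemma 3.1. □

*Proof of Theorem 3.1(ii).* Let $\lambda\ne\mu$ be explosive roots with $\lambda^q=\mu^q$. If $\arg\lambda$ is a rational multiple of $\pi$, replace $q$ by a multiple such that $\lambda^q>0$. Let $l_\lambda,l_\mu$ be corresponding left eigenvectors of $A_+$. Since $b_+$ is cyclic, we may normalize them by $l_\lambda'b_+=l_\mu'b_+=1$, where primes denote transposition without conjugation.

Put $W_\lambda:=l_\lambda'W$, $W_\mu:=l_\mu'W$ and $\nu:=W_\mu/\lambda-W_\lambda/\mu$. As $W$ has a density, $\nu\ne0$ almost surely. Let $u$ be the direction with coordinates
$$a=0,\qquad c=\mathrm{Re}\{(W_\mu l_\lambda-W_\lambda l_\mu)/\nu\}.$$
Then $c'A_+^{-1}b_+=1$, so $u\neq0$, and
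$$u'X_t=G(t)-c'Y_t,\qquad G(t):=\mathrm{Re}\{W_\lambda W_\mu(\lambda^t-\mu^t)/\nu\}.$$
On the residue class $s$ modulo $q$, $G(t)=\mathrm{Re}(\nu_s\lambda^t)$ for some $\nu_s\in\mathbb C$, with $\nu_0=0$. On each class, either $G$ vanishes identically, or $|G(t)|\ge|\lambda|^{t/2}$ outside a set of density zero. This is clear if $\lambda^q>0$, and otherwise follows from Weyl's equidistribution theorem.

On a class of the second kind, $u'X_t$ has the sign of $G(t)$ outside a set of density zero. As $\nu_s$ ranges over $\mathbb C$, the sequence $\mathrm{Re}(\nu_s\lambda^t)$, $t<n$, has only $O(n)$ sign patterns, and these are deterministic. Hoeffding's inequality, a union bound and the Borel–Cantelli lemma show that $\varepsilon_{t+1}u'X_t\ge0$ has limiting frequency $1/2$ on this class.

On a class of the first kind, $u'X_t=-c'Y_t$. Almost surely, the empirical law of $(\varepsilon_{t+1},Y_t)$ along the class converges weakly to its stationary law. The portmanteau theorem then applies to all the closed sets $\{(e,y):e\,c'y\le0\}$ at once. So the upper limiting frequency of $\varepsilon_{t+1}u'X_t\ge0$ is at most
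$$P[\varepsilon_1(\varepsilon_1+B)\le0]=\mathrm E|H(-B)|,\qquad B:=\sum_{j\ge2}c'A_+^{-j}b_+\varepsilon_j,$$
where $c$ is held fixed when computing the probability. By (A), zero is in the support of $\varepsilon_1$, hence in that of $B$. Therefore $\mathrm E|H(-B)|<1/2$. Since the class $s=0$ is of the first kind, the result follows. □

We turn to the estimator. Let $\hat\phi_n$ be any maximizer of $ARD_p(\cdot,P_n)$, and let $(\hat a_n,\hat c_n)$ be the coordinates of $\hat\delta_n:=\hat\phi_n-\phi_0$.

**Theorem 3.2.** *Assume (A) and let $\phi_0$ be non-resonant. Then $\hat\phi_n\to\phi_0$ almost surely. If there are explosive roots, then also $\limsup_n\|\hat c_n\|^{1/n}\le1/\rho_*$ almost surely.*

*Proof.* We have $D_n(\hat\phi_n)\ge D_n(\phi_0)-2\Lambda_n$, that is,
$$\frac1n\sum_{t=1}^n|H(\hat\delta_n'X_{t-1})|\le2\Lambda_n.\tag{3.7}$$
The first claim follows from Theorems 2.1 and 3.1.

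By (3.7), $|\hat\delta_n'X_{t-1}|\le1$ for all but $o(n)$ times. Since $\hat\delta_n$ is bounded, for any $\gamma>0$ we get $|\hat c_n'A_+^{t-1}W|<e^{\gamma n}$ for all but $o(n)$ times. Suppose that $\|\hat c_n\|\ge e^{-\gamma'n}$ along a subsequence, where $\gamma+\gamma'<\log\rho_*$. Then $N_n(e^{(\gamma+\gamma')n})\ge n-o(n)$ along this subsequence, contradicting Lemma 3.2. □

## 4. Rates of convergence

Call $\phi_0$ *regular* if the following three conditions hold:

- its explosive roots are simple;
- two distinct explosive roots have the same modulus only if they are complex conjugates;
- the argument $\vartheta$ of each non-real explosive root satisfies $|\sin(j\vartheta)|\ge\kappa j^{-C}$ for some $\kappa,C>0$ and all $j\ge1$.

Regular parameters are non-resonant, and every non-explosive parameter is regular. Lebesgue-almost every $\phi_0\in\mathbb R^p$ is regular as well. Indeed, $\phi_0$ is a smooth function of the real roots and of the moduli and arguments of the complex pairs, and the excluded values of these $p$ variables form a null set.

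**Theorem 4.1.** *Assume (A), let $f$ be bounded, let $\mathrm E|\varepsilon_1|^\alpha<\infty$ for some $\alpha>0$, and let $\phi_0$ be regular.*

*(i) Almost surely, $\Lambda_n=O(\sqrt{\log n/n})$.*

*(ii) If $\mathrm E\varepsilon_1^2<\infty$, or if no root has modulus one, then $\Lambda_n=O_P(n^{-1/2})$.*

*(iii) If $\mathrm E\varepsilon_1^2<\infty$, there is $C=C(p,f)$ such that $P[\Lambda_n>Cx/\sqrt n]\le1/x$ for all $x\ge1$, all $n\ge p$, all $X_0$ and all non-explosive $\phi_0$.*

The rate $n^{-1/2}$ cannot be improved at any $\phi_0$. Taking $u=\pm e_1$ at $\phi=\phi_0$ shows that
$$2n\Lambda_n\ge\Big|\sum_{t=2}^n\mathrm{Sign}(\varepsilon_tZ_{t-1})\Big|-1,$$
and these signs are i.i.d. and symmetric.

Two more lemmas are needed. The second is a discrete form of an argument of Khas'minskii [9].

**Lemma 4.1.** *If $\phi_0$ is regular, then almost surely $N_n(n^K)=O(\log n)$ for each $K>0$.*

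*Proof.* Write $c'A_+^tW=\sum_jr_j\rho_j^t\cos(\vartheta_jt+\chi_j)$, with distinct $\rho_j>1$ and $r_j\ge0$. For a real root, the cosine equals $\pm1$. Since $W$ is cyclic, $\max_jr_j$ is bounded below over unit $c$.

Fix $K'>0$. The logarithm of the ratio of two non-zero amplitudes $r_j\rho_j^t$ is affine in $t$, with a fixed non-zero slope. So, outside $O(\log n)$ times and uniformly in $c$, the largest amplitude exceeds both $n^{K'}$ and $n^{K'}$ times every other amplitude.

If $|\cos(\vartheta_jt+\chi_j)|\le\eta$ at two times $t<t'$, then $|\sin((t'-t)\vartheta_j)|\le2\eta$. Hence each cosine has modulus below $\kappa n^{-C}/2$ at most once in $[0,n)$. At all remaining times,
$$|c'A_+^tW|\ge n^{K'}(\kappa n^{-C}/2-pn^{-K'}).$$
For $K'=K+C+1$ and large $n$, this exceeds $n^K$. □

**Lemma 4.2.** *Let $I_1,\ldots,I_n$ be indicators adapted to a filtration $(\mathcal H_t)$, with $\mathrm E[\sum_{t>s}I_t\mid\mathcal H_s]\le h$ for some $h>0$ and all $s\geq0$. Then $P[\sum_tI_t\ge\ell\lceil2h\rceil]\le2^{-\ell}$ for each integer $\ell\ge1$.*

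*Proof.* The hypothesis extends to stopping times. By Markov's inequality, the conditional probability of at least $\lceil2h\rceil$ further successes after a stopping time is at most $1/2$. Apply this $\ell$ times. □

*Proof of Theorem 4.1.* We have $\omega(R)\le CR^{-\min(\alpha,1)}$. Also $\varepsilon_t=O(t^{2/\alpha})$ almost surely, so $\max_{t<n}(\|V_t\|+\|Y_t\|)$ grows at most polynomially. Part (i) follows from (3.6) with $R_n=n^K$ for a large integer $K$, together with Lemmas 3.1 and 4.1.

For (ii) and (iii), if the variance is finite, take $\alpha=2$ and $m=\mathrm E\varepsilon_1$. Then
$$\mathrm E\|V_t\|^2=\mathrm{Var}(\varepsilon_1)\,\mathrm{tr}(\Gamma_n^{-1}\Gamma_t)\le p\,\mathrm{Var}(\varepsilon_1).$$
Otherwise no root has modulus one. We then take $\alpha\le1$ and $m=0$, and use $\sum_i\|A_-^i\|^\alpha<\infty$. In both cases $\mathrm E\|V_t\|^\alpha\le C$. In the setting of (iii), all constants below depend only on $p$ and $f$.

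*Step 1: small-ball counts.* Consider independent variables with densities bounded by $\|f\|_\infty$. Any linear combination of them whose coefficient vector has unit Euclidean norm has a density bounded by $C\|f\|_\infty$ [20, Theorem 4.1]. By Lemma 3.3, for fixed $\theta^*\in\Theta_R$ and $k\le j\le t-1$,
$$P[\text{(E3) holds at }t\mid\mathcal F_{t-1-j}]\le\min\{1,C(n/j)^\beta/R\}.$$
Summing separately over $j\le nR^{-1/(\beta+1)}$ and over larger $j$, we see that Lemma 4.2 applies to $T_R(\theta^*)$ with $h=C(1+nR^{-1/(\beta+1)})$.

*Step 2: a good event.* Let $\gamma_0:=\min\{\alpha,1/(\beta+1)\}$, and let $R_j:=2^j$ for $4\le j\le J:=\lceil K\log_2n\rceil+4$. Here $K\ge1/\gamma_0$ is so large that (3.3) holds for $R=R_J$, almost surely for large $n$. When $d=0$, take $K=1/\gamma_0$.

Fix $x\ge1$. Use Markov's inequality for the first bound below, and Lemma 4.2 with union bounds for the other two. With probability at least $1-1/(2x)$, for all $j$,
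$$\sum_{t<n}\|V_t\|^\alpha\le Cxn,\qquad\max_{\Theta_{R_j}}T_{R_j}\le Cxj(1+n2^{-\gamma_0j}),\qquad\max_{\Theta_{R_J}}L_{R_J}\le CxJ.$$
The first bound limits the number of (E1) times at level $R_j$ to $Cxn2^{-\alpha j}$. Hence, on this event, for all $\theta\in\Theta$ and all $j$,
$$E_{R_j}(\theta)+n\omega(R_j)\le w_j:=Cxj(1+n2^{-\gamma_0j}).\tag{4.1}$$

*Step 3: chaining.* Write $\theta_j:=\pi_{R_j}\theta$. By Lemma 3.4 with $z=x_t(\theta)$ and by (4.1),
$$\sum_t|H(x_t(\theta_j))-H(x_t(\theta_{j-1}))|\le w_j+w_{j-1}\le3w_j.$$
For a fixed pair of points, (3.1) shows that this sum bounds the sum of the conditional variances of $M(\theta_j)-M(\theta_{j-1})$.

Freedman's inequality [7] states that a martingale $M$ with increments bounded by $2$ and sum of conditional variances $\langle M\rangle$ satisfies
$$P[|M|\ge y,\ \langle M\rangle\le w]\le2\exp\{-y^2/(4y+2w)\}.$$
Apply it with $w=3w_j$ and $y=C\sqrt{xjw_j}$ to each of the at most $2^{Cj}$ deterministic pairs in $\Theta_{R_j}\times\Theta_{R_{j-1}}$. Apply also the Azuma–Hoeffding inequality to the boundedly many points of $\Theta_{R_4}$. After discarding a further event of probability at most $1/(2x)$, we obtain
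$$\sup_\theta|M(\theta_J)|\le Cx\sqrt n+\sum_{j=5}^JCxj\big(1+\sqrt n\,2^{-\gamma_0j/2}\big)\le Cx\sqrt n.$$
Since $w_J\le CxJ$, inequality (3.5) at level $R_J$ gives, whenever (3.3) holds,
$$n\Delta_n\le Cx\sqrt n+2N_n(R_J^8).$$
The last term vanishes in (iii), and is $O(\log n)$ in (ii) by Lemma 4.1. Lemma 3.1 completes the proof. □

These bounds carry over to the deepest parameter value.

**Theorem 4.2.** *In addition to the assumptions of Theorem 4.1, let $f$ be bounded away from zero near the origin.*

*(i) Almost surely, $\|\hat\phi_n-\phi_0\|=O(\sqrt{\log n/n})$.*

*(ii) If $\mathrm E\varepsilon_1^2<\infty$, or if no root has modulus one, then $\sqrt n\|\hat\phi_n-\phi_0\|=O_P(1)$ and $n\,\hat a_n'\Gamma_n\hat a_n=O_P(1)$.*

*(iii) If $\mathrm E\varepsilon_1^2<\infty$, then, with the supremum taken over all non-explosive $\phi_0$ and all $X_0$,*
$$\lim_{y\to\infty}\ \limsup_{n\to\infty}\ \sup_{\phi_0,X_0}P\big[n(\hat\phi_n-\phi_0)'\Gamma_n(\hat\phi_n-\phi_0)>y\big]=0.$$

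*Proof.* Now $|H(z)|\ge\kappa\min\{|z|,1\}$. By Theorem 2.1 and (3.7), almost surely $\|\hat\delta_n\|\le C\Lambda_n$ for large $n$. This gives (i) and the first claim in (ii).

For the other claims, work on the event of probability at least $1-1/x$ constructed in the previous proof. Choose $j=j(x)$ so that $w_j\le n/4$ for large $n$. Outside an event whose probability tends to zero, and which is empty if $d=0$, (3.3) holds for $R_J$ and $N_n(R_J^8)\le n/4$.

Suppose that $v=\Gamma_n^{1/2}a$ has norm $R_j^2$. Then (3.4), (4.1) and the last assertion of Lemma 3.4 show that $|\delta'X_{t-1}|\ge R_j$ at least $n/2$ times. By homogeneity, every $\delta$ satisfies $|\delta'X_{t-1}|\ge\|\Gamma_n^{1/2}a\|/R_j$ at least $n/2$ times. Thus (3.7) yields
$$\min\{\|\Gamma_n^{1/2}\hat a_n\|/R_j,\,1\}\le C\Lambda_n\le Cx/\sqrt n.$$
For large $n$, we conclude that $n\,\hat a_n'\Gamma_n\hat a_n\le(CxR_j)^2$. In (iii), $\hat a_n=\hat\delta_n$, and no constant or threshold depends on $\phi_0$ or $X_0$. □

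Part (iii) gives the rate $n^{-1/2}$ at a causal parameter and $n^{-1}$ for a random walk. More generally, it gives the rates that least squares has at unit roots under centered innovations [5]. The normalization is the natural one. For standard normal innovations and $X_0=0$, the Kullback–Leibler divergence of the law under $\phi_0$ from the law under $\phi_0+\delta$ is $\frac12\sum_{t<n}\delta'\Gamma_t\delta\le\frac n2\delta'\Gamma_n\delta$. So no procedure separates $\phi_0$ consistently from alternatives for which $n\delta'\Gamma_n\delta$ stays bounded.

## 5. The seasonal particular case

Theorem 3.1(ii) concerns the depth function, and leaves open whether its maximizers could still be consistent. They need not be. The simplest resonant model is
$$Z_t=\rho Z_{t-p}+\varepsilon_t,\qquad\rho>1,\tag{5.1}$$
whose roots are the $p$th roots of $\rho$.

**Theorem 5.1.** *In (5.1), let the innovations be standard normal, let $p\ge4$, and let $\rho\cos(\pi/(p-1))>1$. For every $X_0$, with positive probability, every sequence of deepest parameter values satisfies $\liminf_n\|\hat\phi_n-\phi_0\|>0$. This probability tends to one as $|Z_0|\to\infty$, the other initial values being fixed.*

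The condition holds for $p=4$ and $\rho>2$, and for $p=12$ and $\rho\ge1.05$.

*Proof.* Put
$$\zeta_t:=\sum_{j\ge0}\rho^{-j}\varepsilon_{t+jp},\qquad\xi_t:=(\zeta_{t+p-1},\ldots,\zeta_t)',\qquad z_t:=Z_t+\rho^{-1}\zeta_{t+p}.$$
Then $z_{t+p}=\rho z_t$, and
$$u'X_{t-1}=G_u(t)-\rho^{-1}u'\xi_t,\qquad G_u(t):=\sum_{j=1}^pu_jz_{t-j}.$$
On each residue class modulo $p$, $G_u$ is a geometric sequence with ratio $\rho$. Given $r\in(0,1)$, the class therefore splits into an initial stretch where $|G_u|\le r$, a final stretch where $|G_u|\ge1/r$, and a number of other times that is bounded uniformly in $u$. Along each class, $(\varepsilon_t,\xi_t)$ is stationary, ergodic, and non-degenerate Gaussian, so Lemma 2.1 applies.

Let $\Omega_\eta$ be the event that $|z_j|<\eta|z_0|$ for $1-p\le j\le-1$. The variables $z_{1-p},\ldots,z_0$ are independent normals with means $Z_{1-p},\ldots,Z_0$ and a fixed variance. Hence $P[\Omega_\eta]>0$, and $P[\Omega_\eta]\to1$ as $|Z_0|\to\infty$.

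On $\Omega_\eta$, the map $u\mapsto(G_u(1),\ldots,G_u(p))/z_0$ is within $O(\eta)$ of the identity. For small $\eta$, there is thus $u_*=e_p+O(\eta)$ such that $G_{u_*}(t)=0$ whenever $p\nmid t$. Call these times *quiet*. In the probabilities below, $u_*$ is held fixed.

*A deep parameter value.* Let $\phi_1:=\phi_0-\rho(1-\rho^{-2})u_*$. At quiet times, its residual is
$$\tilde\varepsilon_t:=\varepsilon_t-(1-\rho^{-2})u_*'\xi_t.$$
Since $\mathrm{Var}(\zeta_t)=(1-\rho^{-2})^{-1}$ and $\mathrm{Cov}(\varepsilon_t,\zeta_t)=1$, this residual would be independent of $\xi_t$ if $u_*$ were exactly $e_p$. Therefore $P[\tilde\varepsilon_tu'\xi_t<0]=1/2+O(\eta)$, uniformly over unit $u$.

Fix a unit $u$ and a quiet class. We have $\tilde\varepsilon_tu'X_{t-1}>0$ in each of the following situations:

- on the initial stretch, when $\tilde\varepsilon_tu'\xi_t<0$ and $|u'\xi_t|>\rho r$;
- on the final stretch, when $\tilde\varepsilon_t$ has the constant sign of $G_u(t)$ and $\|\xi_t\|<1/r$.

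Each of these events is a union of at most two disjoint convex sets of values of $(\varepsilon_t,\xi_t)$. By Lemma 2.1, their counts over any stretch within $[1,n]$ differ from their expectations by $o(n)$, uniformly over the sets and the stretches. Letting $r\to0$, we obtain, almost surely on $\Omega_\eta$,
$$\liminf_nARD_p(\phi_1,P_n)\ge\frac{p-1}{2p}-O(\eta).\tag{5.2}$$

*Parameter values near $\phi_0$.* Let $\|\delta\|\le r$ with $r$ small, and use the direction of $u=\delta+\rho u_*$. At quiet times, $u'X_{t-1}=\delta'X_{t-1}-u_*'\xi_t$. Such a time contributes to the depth only if $\delta'X_{t-1}$ lies between $\varepsilon_t$ and $u_*'\xi_t$.

Apart from a number of times bounded uniformly in $\delta$, the modulus of $\delta'X_{t-1}$ is either at most $r(1+\|\xi_t\|)$ or at least $1/r-r\|\xi_t\|$. A contribution then requires
$$\varepsilon_tu_*'\xi_t\le0,\quad\text{or}\quad\min\{|\varepsilon_t|,|u_*'\xi_t|\}\le r(1+\|\xi_t\|),\quad\text{or}\quad\max\{|\varepsilon_t|,|u_*'\xi_t|\}\ge1/r-r\|\xi_t\|.$$
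This closed event does not depend on $\delta$. As $r\to0$, its probability tends to
$$P[\varepsilon_tu_*'\xi_t\le0]=\pi^{-1}\arcsin(1/\rho)+O(\eta),$$
because $\varepsilon_t$ and $\zeta_t$ have correlation $\sqrt{1-\rho^{-2}}$. Counting all non-quiet times as contributions, we get
$$\lim_{r\to0}\ \limsup_n\ \sup_{\|\phi-\phi_0\|\le r}ARD_p(\phi,P_n)\le\frac1p+\frac{p-1}{p}\cdot\frac{\arcsin(1/\rho)}\pi+O(\eta).\tag{5.3}$$

The assumption on $\rho$ is equivalent to $\pi^{-1}\arcsin(1/\rho)<\frac12-\frac1{p-1}$. So for small $\eta$, the bound in (5.3) is strictly below the bound in (5.2). Almost surely on $\Omega_\eta$, some ball around $\phi_0$ therefore eventually contains no maximizer. □

## 6. Final comments

The consistency of autoregression depth is governed by resonance among explosive roots, and neither stationarity nor mixing is needed. The guarantees also survive contamination. Replacing $q_n$ observations by arbitrary values changes the depth by at most $(p+1)q_n/n$, which adds $2(p+1)q_n/n$ to the right-hand side of (3.7). Theorem 3.2 thus remains valid when $q_n=o(n)$, and Theorem 4.2 when $q_n=O(\sqrt n)$.

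Our results assume model (2.1), whereas the uniform law of [15] also covers stationary ergodic processes that are not autoregressive. We have obtained rates but no limit distribution for $\hat\phi_n$. Two further questions remain open: what rates hold at parameters that are non-resonant but not regular, and for which resonant parameters the deepest parameter value is still consistent.
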